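\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\title{Uniform ladders and an $\eps^{10/11}$ law for long-only bond portfolios with small transaction costs in one-factor Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider a long-only investor with constant relative risk aversion in a one-factor Gaussian bond market with a continuum of maturities, who pays a proportional fee $\eps$ on each trade. The market price of risk is deterministic. We assume that the frictionless optimum is attained by a bond of interior time to maturity, whose maturity date moves with nonzero speed. The first main result is that the loss of certainty equivalent has order $\eps^{10/11}$, with an explicit constant. Holding one bond at a time gives the usual order $\eps^{2/3}$. The second is that the weights of every asymptotically optimal strategy are, at most times, close to a uniform ladder whose width is an explicit multiple of $\eps^{1/11}$.

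\bigskip
\textbf{Keywords.} Relaxed control, bond portfolio, transaction costs, bond ladder, asymptotic analysis.

\bigskip
\textbf{AMS subject classification.} 93E20, 60H30, 91G10, 91G30.
\end{abstract}

\section{Introduction}

This paper asks how a long-only bond investor should spread wealth over maturities when trading is slightly costly. The question comes from the relaxed control model of Andersson and Djehiche \cite{ad}. There the portfolio is a probability measure $\mu_t$ on the set $U=[0,T^*]$ of times to maturity. Up to a sign convention, the wealth satisfies
\begin{align*}
dx_t=x_t\big(r_t+\Theta_t\mu_t(v)\big)dt+x_t\mu_t(v)dB_t,\qquad \mu_t(v)=\int_Uv(u)\mu_t(du),
\end{align*}
where $r$ is the short rate, $\Theta$ the market price of risk and $v(u)$ the volatility of a bond with time to maturity $u$.

The two models worked out in \cite{ad}, Ho--Lee and Hull--White, have a single Brownian motion. The wealth then depends on $\mu_t$ only through the number $\mu_t(v)$, and a Dirac mass does as well as any other measure. The frictionless problem therefore says nothing about the shape of $\mu_t$. However, the weights move even when the investor is passive, see \cite[Example 5.1]{ad}. Keeping $\mu_t(v)$ at its optimal level requires trading, and the amount of trading depends on the whole measure. We charge a proportional fee $\eps$ and find the measure that is selected as $\eps\to0$.

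\medskip
The following heuristic explains the exponents. Suppose that the maturities are spread over an interval of length $l$. The bonds age out of this interval, so they must be replaced at rate $1/l$, at a cost $\eps/l$ per unit time. The diffusion coefficient of $\mu_t(v)$ is the variance of $v$ under $\mu_t$, which is of order $l^2$. If the replacement trades are well timed, they confine $\mu_t(v)$ to a band of width $l^4/(1/l)=l^5$ around its target, and the resulting loss of utility is $l^{10}$. The sum $\eps/l+l^{10}$ is smallest when $l$ is of order $\eps^{1/11}$.

\medskip
With finitely many non-redundant assets, the loss caused by small proportional costs is typically of order $\eps^{2/3}$. See Shreve and Soner \cite{ss}, Whalley and Wilmott \cite{ww}, Jane\v cek and Shreve \cite{js}, Rogers \cite{rogers} and Possama\"i et al.~\cite{pst}, and Cai et al.~\cite{crt} for general lower bounds in tracking problems. The closest earlier idea is due to Goodman and Ostrov \cite{go}. They show by formal asymptotics that a redundant option reduces the loss, because it can be used to suppress the diffusion of the risk exposure. For a long-only bond portfolio this diffusion vanishes only at a Dirac mass, which is expensive to maintain, and this conflict produces the new exponent.

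For bond markets, Bouchard et al.~\cite{blt} develop arbitrage theory with a continuum of assets and proportional costs. Andersson \cite{and} adds costs to the model of \cite{ad}, but only on transfers between a stock and the bond portfolio. Ramachandran et al.~\cite{rij} treat a multiperiod problem with costs numerically. The dispersion of maturities appears as a measure of immunization risk in Fong and Vasicek \cite{fv}. Judd et al.~\cite{jks} justify ladders by a different mechanism, as substitutes for a consol. We know of no earlier small-cost expansion for a continuum of maturities.

\medskip
There are two main results. Both concern power or logarithmic utility in a one-factor Gaussian model, under assumptions (A.1)--(A.3) below. Theorem \ref{value} shows that the minimal loss is $\Lambda\eps^{10/11}(1+o(1))$, with $\Lambda$ explicit. Its lower bound combines the classical quartic corrector of \cite{ww,js} with a second corrector that acts on the maturities. Theorem \ref{ladder} shows that every strategy attaining this loss must hold an approximately uniform ladder at most times. In contrast, strict (Dirac) controls, and strategies using a fixed finite set of bonds, lose at least a multiple of $\eps^{2/3}$. We do not treat several factors, nor criteria with a random frictionless target, such as the mean variance criterion of \cite{ad}.

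\medskip
Section 2 sets up the problem. Section 3 gives the asymptotic value, and Section 4 gives necessary conditions for asymptotic optimality. In Section 5 we specialize to the Ho--Lee and Hull--White models. The remaining proofs are in Section 6.

\section{Formulation of the problem}

Let $B$ be a one dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\mathcal F_t,\P)$ satisfying the usual conditions, and fix a horizon $T$. The zero coupon bond maturing at date $\tau$ has a deterministic initial price and satisfies
\begin{align}\label{bond}
dP_t(\tau)=P_t(\tau)\big(r_tdt+v(\tau-t)(\Theta_tdt+dB_t)\big),\qquad P_\tau(\tau)=1.
\end{align}
The pair $(v,B)$ corresponds to $(-v,-B)$ in \cite{ad}. The investor can trade bonds with time to maturity in $(0,T^*]$. The point $0\in U$ stands for the bank account, into which maturing bonds are paid. Each purchase or sale of bonds costs the fraction $\eps\in(0,1)$ of their market value. Put $\mathcal Df=\partial_tf-\mathbb I_{\{u>0\}}\partial_uf$.

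\begin{definition}\label{strategy}
Let $X_{0-}$ be a nonnegative measure on $U$ with mass $x_0>0$. A strategy is a pair $\mathcal A=(\xi,X)$, where
\begin{itemize}
\item[$(i)$] $\xi(dt,du)$ is an adapted, a.s.~finite, signed random measure on $[0,T]\times(0,T^*]$;
\item[$(ii)$] $X_t$ is an adapted c\`adl\`ag process of nonnegative measures on $U$, starting from $X_{0-}$, and the wealth $x_t=X_t(U)$ satisfies $\inf_tx_t>0$ a.s.;
\item[$(iii)$] for every $f\in C^1([0,T]\times U)$,
\begin{align}
dX_t(f_t)={}&X_t\big(\mathcal Df_t+(r_t+\Theta_tv)f_t\big)dt+X_t(vf_t)dB_t\notag\\
&+\int\big(f_t(u)-f_t(0)\big)\xi(dt,du)-\eps f_t(0)\int|\xi|(dt,du).\label{state}
\end{align}
\end{itemize}
The weights are $\mu_t=X_t/x_t$. The strategy is called strict if $\mu_t$ is a Dirac mass $dt\otimes\P$-a.e.
\end{definition}

Here $X_t(du)$ is the market value held in bonds with time to maturity in $du$, and $\xi$ records the value bought or sold. Equation (\ref{state}) says that the holdings age and follow (\ref{bond}), and that trades and fees are settled through the bank account. The symbol $x_0$ always denotes the capital before any trade at time $0$.

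The investor has relative risk aversion $\gamma>0$ and maximizes the certainty equivalent $\mathrm{CE}=(\E x_T^{1-\gamma})^{1/(1-\gamma)}$, which is read as $\exp\E\log x_T$ for $\gamma=1$. Without costs, the optimal value of $\mu_t(v)$ is
\begin{align*}
m_t=\frac{\Theta_t}{\gamma}+\Big(1-\frac1\gamma\Big)v(T-t).
\end{align*}
This is well known (cf.~Korn and Kraft \cite{kk}) and also follows from Lemma \ref{tracking} below. Our standing assumptions are the following.
\begin{itemize}
\item[(A.1)] $v\in C^2(\mathbb R_+)$ is deterministic, with $v(0)=0$ and $v'>0$.
\item[(A.2)] $\Theta\in C^2([0,T])$ is deterministic, and $0<m_t<\bar m:=v(T^*)$ on $[0,T]$.
\item[(A.3)] With $D_t=v^{-1}(m_t)$, the function $a_t=1+\dot D_t$ has no zero on $[0,T]$.
\end{itemize}
Thus $D_t$ is the target time to maturity, and $a_t$ is the speed of the target maturity date $t+D_t$. We write $\sigma_t=v'(D_t)$.

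The cost functional is the loss relative to the frictionless optimum,
\begin{align*}
J(\mathcal A)=\log\frac{x_0}{P_0(T)}+\frac1{2\gamma}\int_0^T\big(\Theta_t-v(T-t)\big)^2dt-\log\mathrm{CE}.
\end{align*}
Liquidating the portfolio at time $T$ would change $J$ by $O(\eps)$, which affects none of our results. Define
\begin{align*}
y_t=\mu_t(v)-m_t,\qquad V_t=\mu_t(v^2)-\mu_t(v)^2.
\end{align*}
Let $K_t$ be the total decrease of $\log x$ caused by fees, that is,
\begin{align*}
K_t=\int_0^t\frac{\eps|\xi|^c(ds)}{x_s}+\sum_{0\le s\le t}\log\frac{X_{s-}(U)}{X_s(U)},
\end{align*}
where $|\xi|^c$ is the continuous part of the time marginal of $|\xi|$.

\begin{lem}\label{tracking}
Let
\begin{align*}
L=\frac\gamma2\int_0^Ty_t^2dt+K_T,\qquad
\frac{d\Q}{d\P}=\mathcal E\Big((1-\gamma)\int_0^\cdot\big(\mu_t(v)-v(T-t)\big)dB_t\Big)_T.
\end{align*}
Then $J(\mathcal A)=\rho(L)$, where $\rho(Z)=(\gamma-1)^{-1}\log\E^\Q e^{(\gamma-1)Z}$ if $\gamma\ne1$, and $\rho(Z)=\E Z$ if $\gamma=1$.
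\end{lem}

The functional $\rho$ is monotone, and $\rho(Z+c)=\rho(Z)+c$ for constants $c$. The measure $\Q$ depends on the strategy, but its Girsanov kernel is uniformly bounded. By the Cauchy--Schwarz inequality there is therefore a constant $C$, independent of $\eps$ and of the strategy, such that for all events $A$,
\begin{align}\label{contig}
\Q(A)\le C\P(A)^{1/2},\qquad\P(A)\le C\Q(A)^{1/2}.
\end{align}

\section{The asymptotic value}

Put $\eta=\eps^{1/11}$, and define the positive Lipschitz functions
\begin{align}\label{width}
q_t=\max\Big\{1,\frac{\bar m-m_t}{4m_t}\Big\},\qquad
w_t=\Big(\frac{972\,q_t^3m_t^2|a_t|^3}{(1+4q_t)\gamma\sigma_t^8}\Big)^{1/11},\qquad
k_t=\frac{3q_t|a_t|}{(1+4q_t)w_t}.
\end{align}
The optimal ladder will have half-width $\eta w_t$, and the constant in the loss will be
\begin{align}\label{Lambda}
\Lambda=\frac{11}6\int_0^Tk_tdt.
\end{align}
Throughout, $\eps$ is sufficiently small. The constants $C$, and those implied by $O(\cdot)$, depend only on $v,\Theta,\gamma,T,T^*$ and on any fixed test functions.

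We first describe how the weights move. Call $f$ \emph{regular} if $f_t(u)=g(\vartheta_t,u)$, where $g$ is $C^1$ and $\vartheta$ is a deterministic Lipschitz path in a Euclidean space. Consider functionals
\begin{align*}
F(t,\mu)=\Phi\big(\vartheta_t;\mu(f^1_t),\dots,\mu(f^n_t)\big),
\end{align*}
with regular $f^i$ and with $\Phi$ of class $C^2$ near the range of its arguments. Their derivative in $\mu$, normalized to vanish at the bank account, is
\begin{align*}
F'(t,\mu,u)=\sum_{i=1}^n\partial_i\Phi\cdot\big(f^i_t(u)-f^i_t(0)\big).
\end{align*}

\begin{lem}\label{ito}
In the absence of trading, for regular $f$,
\begin{align}\label{weights}
d\mu_t(f_t)=\Big(\mu_t(\mathcal Df_t)+\big(\Theta_t-\mu_t(v)\big)\Cov_{\mu_t}(f_t,v)\Big)dt+\Cov_{\mu_t}(f_t,v)dB_t.
\end{align}
Let $\mathcal GF$ be the drift of $F(t,\mu_t)$ obtained from \textnormal{(\ref{weights})} by It\^o's formula. Then, for every strategy,
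\begin{align*}
\Big|F(T,\mu_T)-F(0,\mu_{0-})-\int_0^T\mathcal GFdt-\int_0^T\Cov_{\mu_t}(F',v)dB_t\Big|\le\frac{1+\eps}{\eps}\sup|F'|\,K_T.
\end{align*}
\end{lem}

In particular, the diffusion coefficient of $y$ is $V$. Introduce the rescaled maturity and the rescaled variance
\begin{align*}
z_t(u)=\frac{v(u)-m_t}{\eta\sigma_tw_t},\qquad W_t=\frac{3V_t}{(\eta\sigma_tw_t)^2},
\end{align*}
and put
\begin{align*}
\mathcal R_t=\Big(\frac12W_t^{4/3}-\frac23W_t+\frac16\Big)+2\mu_t\big((z_t^2-1)^+\big).
\end{align*}
The first bracket is a nonnegative convex function of $W_t$ which vanishes only at $1$. The lower bound is the following pathwise inequality.

\begin{pro}\label{lower}
For every strategy there is an adapted process $H$, with $|H|\le C\eps$, such that
\begin{align*}
(1+C\eta)L\ge\eta^{10}\Big(\Lambda+\int_0^Tk_t\mathcal R_tdt\Big)-C\eps+\int_0^TH_tdB_t.
\end{align*}
\end{pro}

The matching strategy holds a nearly uniform ladder around $D_t$, together with small reserves of cash and of the longest bond. It buys at one end of the ladder when $y$ reaches the bottom of a narrow band, and sells at the other end when $y$ reaches the top. At times when $\bar m>5m_t$, each of these orders also includes the longest bond.

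\begin{pro}\label{upper}
There is a strategy with finitely many trading times such that $L\le C$ and
\begin{align*}
\P\big(L>\eta^{10}(\Lambda+C\eta^{1/4})\big)\le C\exp\big(-\eta^{-1/2}/C\big).
\end{align*}
\end{pro}

\begin{theo}\label{value}
Assume \textnormal{(A.1)--(A.3)}. For every initial position and all sufficiently small $\eps$,
\begin{align*}
\Lambda\eps^{10/11}-C\eps\le\inf_{\mathcal A}J(\mathcal A)\le\Lambda\eps^{10/11}+C\eps^{41/44}.
\end{align*}
\end{theo}

\begin{proof}
Under $\Q$, the process $B$ is a Brownian motion with bounded drift. Hence $\rho(\int_0^THdB)\ge-C\eps$ whenever $H=O(\eps)$. Dividing the inequality of Proposition \ref{lower} by $1+C\eta$ and applying $\rho$ gives the lower bound, since $\eta^{11}=\eps$. By (\ref{contig}), the exceptional event in Proposition \ref{upper} has $\Q$-probability $O(\eps)$. As $0\le L\le C$, it contributes $O(\eps)$ to $\rho(L)$, and the upper bound follows.
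\end{proof}

Both the measure-valued weights and the unlimited choice of maturities are needed for this rate.

\begin{pro}\label{strict}
Assume \textnormal{(A.1)--(A.3)}.
\begin{itemize}
\item[$(i)$] The infimum of $J$ over strict strategies equals
\begin{align*}
\frac{\eps^{2/3}}2\int_0^T(9\gamma\sigma_t^2a_t^2)^{1/3}dt+O(\eps).
\end{align*}
\item[$(ii)$] For each finite set of maturity dates there is $c>0$ such that, for all small $\eps$, every strategy holding only these bonds and the bank account has $J\ge c\eps^{2/3}$.
\end{itemize}
\end{pro}

\section{Necessary conditions for asymptotic optimality}

Call a family of strategies $\mathcal A^\eps$ \emph{asymptotically optimal} if $\eps^{-10/11}J(\mathcal A^\eps)\to\Lambda$ as $\eps\to0$. We suppress the index $\eps$. Let $\pi_t$ be the image of $\mu_t$ under $z_t$, and write $z$ also for the coordinate on $\mathbb R$.

\begin{lem}\label{first}
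For an asymptotically optimal family, the following limits hold in probability.
\begin{itemize}
\item[$(i)$] $\eta^{-10}L\to\Lambda$, and
\begin{align*}
\int_0^T\Big(\pi_t(z)^2+\big|\pi_t(z^2)-\tfrac13\big|+\pi_t\big((z^2-1)^+\big)\Big)dt\to0.
\end{align*}
\item[$(ii)$] If each of $f$ and $g$ is the sum of a constant and a function in $C^1_c(-1,1)$, then
\begin{align*}
\int_0^T\frac{|a_t|}{w_t}\big(\pi_t(f')\pi_t(g)+\pi_t(f)\pi_t(g')\big)dt\to0.
\end{align*}
\end{itemize}
\end{lem}

The case $g=1$ of $(ii)$ only concerns the time average of the weights. The quadratic relations determine the weights themselves. Let $\mathcal W_2$ be the quadratic Wasserstein distance and let $\lambda$ be the uniform distribution on $[-1,1]$.

\begin{theo}\label{ladder}
Assume \textnormal{(A.1)--(A.3)}, and consider any asymptotically optimal family. Let $\hat\mu_t$ be the image of $\mu_t$ under $u\mapsto(u-D_t)/(\eps^{1/11}w_t)$. Then, in probability,
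\begin{align*}
\int_0^T\mathcal W_2(\hat\mu_t,\lambda)^2dt\to0\qquad\text{and}\qquad\eps^{-10/11}K_T\to\frac{10}{11}\Lambda.
\end{align*}
\end{theo}

Thus fees account for ten elevenths of the loss, compared with two thirds in the classical case \cite{rogers}.

\section{Two interest rate models}

We take $\Theta$ constant and assume that the parameters satisfy (A.2).

\subsection{Ho--Lee}
Here $v(u)=\bar\sigma u$, so that
\begin{align*}
D_t=\frac{\Theta}{\gamma\bar\sigma}+\Big(1-\frac1\gamma\Big)(T-t),\qquad a_t=\frac1\gamma,
\end{align*}
and (A.3) always holds. If $T^*\le5D_t$ for all $t$, then $q_t=1$ and
\begin{align*}
w_t=\Big(\frac{972D_t^2}{5\gamma^4\bar\sigma^6}\Big)^{1/11},\qquad\Lambda=\frac{11}{10\gamma}\int_0^T\frac{dt}{w_t}.
\end{align*}
In this range the leading term does not depend on the longest available maturity.

The factor $\eps^{1/11}$ decreases very slowly. For $\bar\sigma=0.01$, $D_t=10$, $\gamma=5$ and $\eps=10^{-4}$, the half-width $\eps^{1/11}w_t$ is about $7.3$ years. This suggests that even very small fees favour wide ladders, but we make no claim about the accuracy of the expansion at such parameter values.

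\subsection{Hull--White}
Here $v(u)=\bar\sigma(1-e^{-cu})/c$ with $c>0$. Since $v'=\bar\sigma-cv$, we get
\begin{align*}
\sigma_t=\bar\sigma-cm_t,\qquad a_t=\frac{\bar\sigma-c\Theta}{\gamma\sigma_t}.
\end{align*}
Hence (A.3) holds exactly when $\Theta\ne\bar\sigma/c$. If $\Theta<\bar\sigma/c$, the strategy of Proposition \ref{upper} buys at the long end of the ladder and sells at the short end. If $\Theta>\bar\sigma/c$, it does the opposite. If $\Theta=\bar\sigma/c$, the target maturity date is constant, and buying and holding one bond loses only $O(\eps)$. So (A.3) cannot simply be dropped from the statement that the loss has order $\eps^{10/11}$.

\section{Proofs and technical results}

We often omit the time index. Define
\begin{align*}
\Delta=\frac{\sigma^4w^5}{18qm|a|},\qquad\beta=\frac1{(1+4q)m},\qquad p=\frac{(q-1)m}{\bar m}.
\end{align*}
Then $\beta\bar m\le1$ and $\beta m\le1/5$. Substitution in (\ref{width}) gives
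\begin{gather}
k=\gamma\Delta^2,\qquad\gamma\Delta^3=\frac{3\beta}2\Big(\frac{\sigma^2w^2}3\Big)^2,\qquad\frac32(1-\beta m)\frac{|a|}w=2k,\label{id1}\\
\frac1{4qm\Delta}\Big(\frac{\sigma^2w^2}3\Big)^2=\frac{|a|}{2w},\qquad m+p\bar m=qm,\qquad(1+p)\frac{|a|}w=\frac53k.\label{id2}
\end{gather}
For the last identity, note that either $q=1$ or $\bar m=(1+4q)m$.

\begin{proof}[\textbf{Proof of Lemma \ref{tracking}}]
Put $e_t=\mu_t(v)-v(T-t)$ and $\hat\Theta_t=\Theta_t-v(T-t)$. Use (\ref{state}) with $f=1$ and apply It\^o's formula to $\log(x_t/P_t(T))$. Since $P_T(T)=1$,
\begin{align*}
\log x_T=\log\frac{x_0}{P_0(T)}+\int_0^T\Big(e\hat\Theta-\frac{e^2}2\Big)dt+\int_0^Te\,dB-K_T.
\end{align*}
For $\gamma\ne1$ this gives
\begin{align*}
x_T^{1-\gamma}=\Big(\frac{x_0}{P_0(T)}\Big)^{1-\gamma}\frac{d\Q}{d\P}\exp\Big\{(1-\gamma)\Big(\int_0^T\Big(e\hat\Theta-\frac\gamma2e^2\Big)dt-K_T\Big)\Big\}.
\end{align*}
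Now $e\hat\Theta-\gamma e^2/2=\hat\Theta^2/(2\gamma)-\gamma y^2/2$. Take expectations in the second display, or in the first if $\gamma=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{ito}}]
Equation (\ref{state}) extends to regular $f$ by mollifying $\vartheta$. It\^o's formula for $X_t(f_t)/x_t$ then gives (\ref{weights}).

Consider a trade in the direction of a signed measure $\zeta$ on $(0,T^*]$, with total variation $\|\zeta\|$. By (\ref{state}), the derivatives of $\log x$ and of $F$ in this direction are
\begin{align*}
-\frac{\eps\|\zeta\|}x\qquad\text{and}\qquad\frac{\zeta(F')+\eps\|\zeta\|\mu(F')}x.
\end{align*}
In absolute value, the second is at most $\eps^{-1}(1+\eps)\sup|F'|$ times the first. This bounds the contribution of the continuous part of $\xi$ to It\^o's formula. For a jump, integrate the same inequality along the segment from $X_{t-}$ to $X_t$, which consists of nonnegative measures of positive mass.
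\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{lower}}]
Let $S(s)=(3s-s^3)/2$ for $|s|\le1$ and $S(s)=\sgn s$ otherwise. Put $\Psi(s)=\int_0^sS$. Then $\Psi\in C^2$, $|S|\le1$ and $S'(s)=\frac32(1-s^2)^+$, and $\Psi(s)-sS(s)$ is bounded. We apply Lemma \ref{ito} to
\begin{align*}
F(t,\mu)=\psi(t,y,V)+\mu(\phi_t),
\end{align*}
with $\psi$ and $\phi$ defined in the next two steps.

\emph{Step 1: the exposure.} Put
\begin{align*}
\tilde V=V+\eta^4,\qquad R=\Big(\frac{3\eps\beta}{2\gamma}\Big)^{1/3}\tilde V^{2/3},\qquad\psi=\eps\beta R\,\Psi(y/R).
\end{align*}
We have $R/\tilde V\le C\eta^{7/3}$. Differentiation gives $|\psi|+|\partial_t\psi|\le C\eps$ and
\begin{align}\label{psibounds}
|\psi_y|\le\eps\beta,\qquad|\psi_V|\le C\eps\eta,\qquad|\psi_{yV}|\le\frac{C\eps}{\tilde V},\qquad|\psi_{VV}|\le\frac{C\eps R}{\tilde V^2}.
\end{align}
By (\ref{weights}), the drifts of $y$ and $V$ are bounded. Their diffusion coefficients are $V$ and $\mu((v-\mu(v))^3)$. Since $\mu$ is nonnegative, the latter is at most $\bar mV$ in absolute value. Hence
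\begin{align*}
\mathcal G\psi=\frac12V^2\psi_{yy}+O(\eps)=\frac\gamma2\,\frac{V^2}{\tilde V^2}\,(R^2-y^2)^++O(\eps).
\end{align*}
Next, $V^2\tilde V^{-2/3}\ge V^{4/3}-\frac23\eta^4V^{1/3}$ and $\eps^{2/3}\eta^4\le\eps$. Together with (\ref{id1}), this yields
\begin{align}\label{step1}
\frac\gamma2y^2+\mathcal G\psi\ge\frac\gamma2\max\Big\{y^2,\frac{R^2V^2}{\tilde V^2}\Big\}-C\eps
\ge\max\Big\{\frac\gamma2y^2,\frac k2\eta^{10}W^{4/3}\Big\}-C\eps.
\end{align}

\emph{Step 2: the maturities.} Fix a $C^1$ function $\chi:U\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[\frac12\min D,T^*]$. By (A.3), $\sgn a$ is constant. Put
\begin{align*}
\phi_t(u)=-\eps\sgn(a)\,\chi(u)\big(1-\beta_tv(u)\big)S\big(z_t(u)\big).
\end{align*}
On $\{|z|\le1\}$ we have $|u-D|\le C\eta$. Since $\dot m+\sigma=\sigma a$,
\begin{align}\label{Dz}
\mathcal Dz=-\frac{\dot m+v'(u)}{\eta\sigma w}+O(1)=-\frac a{\eta w}+O(1)\qquad\text{on }\{|z|\le1\}.
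\end{align}
By (\ref{id1}) it follows that $\mathcal D\phi=2k\eta^{10}(1-z^2)^++O(\eps)$ on all of $U$. The covariance term in (\ref{weights}) is $O(\eps)$, because $|\phi|\le\eps$. Moreover,
\begin{align*}
(1-z^2)^+=1-z^2+(z^2-1)^+,\qquad\mu(z^2)=\frac W3+\frac{y^2}{(\eta\sigma w)^2}.
\end{align*}
Adding (\ref{step1}), we obtain
\begin{align}\label{drift}
(1+C\eta^8)\frac\gamma2y^2+\mathcal GF\ge k\eta^{10}\Big(\frac{11}6+\mathcal R\Big)-C\eps.
\end{align}

\emph{Step 3: the trades.} Since $v(0)=\phi(0)=0$,
\begin{align*}
F'=\psi_yv+\psi_V\big(v^2-2\mu(v)v\big)+\phi.
\end{align*}
From (\ref{psibounds}) and $0\le\beta v\le1$ we get
\begin{align}\label{gradient}
|F'|\le\eps\Big(1-(1-\beta v)\big(1-|S(z)|\big)+C\eta\Big)\le\eps(1+C\eta).
\end{align}
Put $H=\Cov_\mu(F',v)$, so that $|H|\le C\eps$. As $|F|\le C\eps$, Lemma \ref{ito} gives
\begin{align*}
\int_0^T\mathcal GFdt\le C\eps-\int_0^THdB+(1+C\eta)K_T.
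\end{align*}
Integrating (\ref{drift}) over $[0,T]$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{upper}}]
We first note that the weights can be changed from $\mu$ to any $\mu'$ by a single trade. This multiplies the wealth by the solution $\alpha\in(0,1]$ of
\begin{align}\label{rebalance}
1-\alpha=\eps\,|\alpha\mu'-\mu|\big((0,T^*]\big),
\end{align}
and so increases $K$ by at most $2\eps\|\mu'-\mu\|$.

\emph{Step 1: the reference portfolios.} Let $h=T/\lceil T\eta^{-3}\rceil$, $t_j=jh$ and $\kappa=\eta^{5/2}$. Let $\ell_t$ be the uniform distribution on $[c_t-\eta w_t,c_t+\eta w_t]$, and put
\begin{align*}
\mu^\circ_t=(1-2\kappa)\ell_t+\kappa\delta_0+\kappa\delta_{T^*}.
\end{align*}
The centre $c_t$ is determined by $\mu^\circ_t(v)=m_t$, that is,
\begin{align*}
\frac12\int_{-1}^1v(c_t+\eta w_ts)ds=\frac{m_t-\kappa\bar m}{1-2\kappa}.
\end{align*}
By the implicit function theorem, $c$ is Lipschitz, $c_t=D_t+O(\eta^2)$ and $\dot c_t=\dot D_t+O(\eta)$ a.e. At each $t_j<T$ we rebalance to $\mu^\circ_{t_j}$, unless trading has been abandoned as described below. The trade at time $0$ costs $O(\eps)$.

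\emph{Step 2: trading within a period.} Fix $j$, and evaluate $a,m,\sigma,w,\Delta,k,p,q$ at $t_j$. Label bonds by their time to maturity at $t_j$, and discount all values by the bank account. Choose units so that the wealth and all prices equal $1$ just after the trade at $t_j$.

Let $\ell=\ell_{t_j}$. Let $\ell'$ be $\ell_{t_{j+1}}$ shifted by $h$, which is the next ladder in the present labels. Each endpoint of $\ell'$ differs from the corresponding endpoint of $\ell$ by $ah+O(\eta h)$. The Jordan decomposition of $\ell'-\ell$ therefore has the form
\begin{align*}
\ell'-\ell=n(\ell^+-\ell^-),\qquad n=\frac{|a|h}{2\eta w}\big(1+O(\eta)\big)\asymp\eta^2,
\end{align*}
where $\ell^\pm$ are probability measures and $n\ell^-\le\ell$.

Put $b=(1+\eta^{1/4})\eta^5\Delta$. During $(t_j,t_{j+1})$ we trade as follows.
\begin{itemize}
\item When $y$ reaches $-b$, buy $\eta^6(\ell^++p\delta_{T^*})$ units of bonds.
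\item When $y$ reaches $b$, sell $\eta^6(\ell^-+p\delta_{T^*})$ units of bonds.
\end{itemize}
Let $N_t^+$ and $N_t^-$ be $\eta^6$ times the number of purchases and of sales so far in the period. Put $Y=y/b$ and $M^i_t=\int_{t_j}^tY^iVdB$ for $i=0,1,3$. Let $\tau$ be the minimum of $t_{j+1}$ and the first time at which one of the following occurs:
\begin{gather}
|B_t-B_{t_j}|\ge\eta^{5/4}\quad\text{or}\quad\max_i|M^i_t|\ge\eta^3,\label{stop1}\\
\max\{N^+_t,N_t^-\}\ge(1-\tfrac12\eta^{1/4})n\quad\text{or}\quad|N_t^+-N_t^-|\ge\eta^{11/4}.\label{stop2}
\end{gather}
If $\tau<t_{j+1}$, we never trade again. By (\ref{stop2}) the number of trades is finite.

\emph{Step 3: estimates for $t\le\tau$.} By (\ref{bond}) and integration by parts, the logarithm of the discounted price of the bond labelled $u$ is $v(u)(B_t-B_{t_j})+O(h)$. So all prices are $1+O(\eta^{5/4})$. On the supports of $\ell$ and $\ell'$ they equal
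\begin{align}\label{prices}
e^{m(B_t-B_{t_j})}+O(\eta^{9/4}).
\end{align}

The number of bonds held in the ladder is $(1-2\kappa)\ell+N^+\ell^+-N^-\ell^-$. This measure is nonnegative, because
\begin{align*}
N^\pm\le(1-\tfrac12\eta^{1/4})n+\eta^6\le(1-2\kappa)n.
\end{align*}
The holding in the longest bond is $\kappa+p(N^+-N^-)$. The bank account holds $\kappa-(1+p)(N^+-N^-)+O(\eta^{5/4}n)$, fees included. Both equal $\kappa+O(\eta^{11/4})$ and are positive. We have thus defined a strategy in the sense of Definition \ref{strategy}.

By (\ref{id2}), each trade moves $y$ towards $0$ by $qm\eta^6(1+O(\eta))$, which is $O(\eta b)$. Since $y_{t_j}=0$, it follows that $|Y|\le1$. On the ladder, the weights differ from $\ell$ by $O(\eta)$ in total variation, and the volatility of the bond labelled $u$ differs from $m_t$ by $\sigma(u-c_{t_j})+O(\eta^2)$. The remaining weight is $O(\kappa)$. Hence
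\begin{align}\label{Vest}
V_t=\mu_t\big((v-m_t)^2\big)-y_t^2=\frac{(\eta\sigma w)^2}3\big(1+O(\eta^{1/2})\big).
\end{align}

Between trades, $dy=O(1)dt+VdB$. Apply It\^o's formula to $bY^{i+1}/(i+1)$, which is $O(\eta^5)$. The term coming from the drift of $y$ is $O(h)$, and the martingale term is $M^i=O(\eta^3)$. A purchase contributes $(-1)^iqm\eta^6(1+O(\eta))$, and a sale contributes $-qm\eta^6(1+O(\eta))$. Since $N^\pm=O(\eta^2)$, the cases $i=0,1,3$ give
\begin{gather}
N_t^+-N_t^-=O(\eta^3),\notag\\
qm(N_t^++N_t^-)=\frac1{2b}\int_{t_j}^tV^2ds+O(\eta^3)=\frac3{2b}\int_{t_j}^tY^2V^2ds+O(\eta^3).\label{moments}
\end{gather}
With (\ref{Vest}) and (\ref{id2}), this yields
\begin{align}\label{Nest}
N^\pm_t=\frac n{1+\eta^{1/4}}\,\frac{t-t_j}h+O(\eta^{5/2}).
\end{align}
These estimates hold at $t=\tau$, so (\ref{stop2}) never occurs when $\eta$ is small. We have $h\le\eta^3$ and $\langle M^i\rangle_\tau\le C\eta^7$. The exponential martingale inequality, applied to (\ref{stop1}), gives
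\begin{align}\label{fail}
\P(\tau<t_{j+1})\le C\exp(-\eta^{-1/2}/C).
\end{align}

\emph{Step 4: the loss in a completed period.} Suppose that $\tau=t_{j+1}$. By (\ref{Vest}) and (\ref{moments}), the integral of $Y^2$ over the period is $\frac h3(1+O(\eta^{1/2}))$. Hence
\begin{align*}
\frac\gamma2\int_{t_j}^{t_{j+1}}y^2dt=\frac k6\eta^{10}h\big(1+O(\eta^{1/4})\big).
\end{align*}
By (\ref{id2}), the trades inside the period increase $K$ by at most
\begin{align*}
2\eps(1+p)n\big(1+O(\eta)\big)=\frac53k\eta^{10}h\big(1+O(\eta)\big).
\end{align*}
At the end of the period, (\ref{Nest}) gives $N^\pm=n+O(\eta^{9/4})$. The ladder holdings are therefore within $O(\eta^{9/4})$ of $\ell'$ in total variation. By (\ref{prices}), the weights are within $O(\eta^{9/4})$ of $\mu^\circ_{t_{j+1}}$. So the rebalancing at $t_{j+1}$ costs $O(\eps\eta^{9/4})=O(\eta^{10}h\,\eta^{1/4})$.

If all periods are completed, summation gives $L\le\eta^{10}(\Lambda+C\eta^{1/4})$. Summing (\ref{fail}) over the $O(\eta^{-3})$ periods bounds the probability of the complementary event. Finally, $y$ is bounded and $K$ increases by $O(\eps)$ in each period, so $L\le C$ in all cases.
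\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{strict}}]
$(i)$ Put
\begin{align*}
l_t=\Big(\frac{3\eps|a_t|}{\gamma\sigma_t^2}\Big)^{1/3},\qquad
\Gamma_t=\frac{3\eps|a_t|}{2l_t}=\frac\gamma2\sigma_t^2l_t^2=\frac{\eps^{2/3}}2(9\gamma\sigma_t^2a_t^2)^{1/3}.
\end{align*}
Let $\tilde z=(v-m)/(\sigma l)$ and $F=-\eps\sgn(a)\,\mu(\chi S(\tilde z))$. Then $|F|\le\eps$ and $|F'|\le\eps$. As in (\ref{Dz}),
\begin{align*}
\mathcal GF=\Gamma\mu\big((1-\tilde z^2)^+\big)+O(\eps).
\end{align*}
For a Dirac mass we have $\frac\gamma2y^2=\Gamma\mu(\tilde z^2)$, so $\frac\gamma2y^2+\mathcal GF\ge\Gamma-C\eps$. Lemma \ref{ito} and the argument for Theorem \ref{value} give $J\ge\int_0^T\Gamma dt-C\eps$.

For the converse, let $s_0=0$ and $s_{i+1}=s_i+2l_{s_i}/|a_{s_i}|$. At each $s_i<T$, invest everything in the bond with time to maturity $D_{s_i}+\sgn(a)l_{s_i}$. With coefficients evaluated at $s_i$,
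\begin{align*}
y_t=\sigma\big(\sgn(a)l-a(t-s_i)\big)+O(\eps^{2/3}),\qquad s_i\le t<s_{i+1}.
\end{align*}
So $\frac\gamma2y^2$ has average $\Gamma/3+O(\eps)$ over a full period. By (\ref{rebalance}), each switch costs at most $2\eps+O(\eps^2)$, and $2\eps=\frac23\Gamma\cdot(s_{i+1}-s_i)$. The last, incomplete period contributes $O(\eps)$. Summation gives $L\le\int_0^T\Gamma dt+C\eps$.

$(ii)$ Let $d(t)$ be the distance from $m_t$ to the set of volatilities of the available assets at time $t$. By (A.2) and (A.3), $d(t)>0$ except at finitely many times. Since $V+y^2\ge d(t)^2$, inequality (\ref{step1}) gives
\begin{align*}
\frac\gamma2y^2+\mathcal G\psi\ge C^{-1}\eps^{2/3}d(t)^{8/3}-C\eps.
\end{align*}
Apply Lemma \ref{ito} to $F=\psi$, for which $|F'|\le\eps(1+C\eta)$, and conclude as before.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{first}}]
$(i)$ By (\ref{contig}), convergence in probability has the same meaning under $\P$ and under $\Q$. Proposition \ref{lower} shows that $(\eta^{-10}L-\Lambda)^-\to0$ in probability. Let $Z=\min\{\eta^{-10}L,\Lambda+1\}$. Then
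\begin{align*}
J\ge\rho(\eta^{10}Z)=\eta^{10}\E^\Q Z+O(\eta^{20}),
\end{align*}
so $\limsup\E^\Q Z\le\Lambda$. As $Z$ is bounded, it follows that $\eta^{-10}L\to\Lambda$ in probability.

Proposition \ref{lower} now gives $\int_0^T\mathcal Rdt\to0$. By convexity, for each $\theta>0$ there is $C_\theta$ with $|W-1|\le\theta+C_\theta\mathcal R$. Hence $\int_0^T|W-1|dt\to0$. Finally,
\begin{align*}
\int_0^T\pi(z)^2dt\le C\eta^{-2}L\to0,\qquad\pi(z^2)=\frac W3+\pi(z)^2.
\end{align*}

$(ii)$ Let $G(t,\mu)=\mu(f\circ z_t)\,\mu(g\circ z_t)$. For small $\eta$ we have $z_t(0)<-1$. So $G'$ is bounded, and it vanishes unless $|z_t(u)|\le z_*$, for some $z_*<1$ depending only on $f$ and $g$. On that set $1-\beta v\ge1/2$, and $1-|S(z)|$ is bounded away from $0$.

Let $F$ be as in the proof of Proposition \ref{lower}. By the first inequality in (\ref{gradient}), there is $c>0$ such that both functionals $F\pm c\eps G$ have derivative bounded by $\eps(1+C\eta)$. By (\ref{weights}) and (\ref{Dz}),
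\begin{align*}
\eps\,\mathcal GG=-\eta^{10}\frac aw\big(\pi(f')\pi(g)+\pi(f)\pi(g')\big)+O(\eps).
\end{align*}
Repeat Step 3 of that proof with $F\pm c\eps G$. This gives
\begin{align*}
(1+C\eta)\eta^{-10}L\ge\Lambda\mp c\int_0^T\frac aw\big(\pi(f')\pi(g)+\pi(f)\pi(g')\big)dt+o(1),
\end{align*}
where $o(1)$ tends to $0$ in probability. The left side tends to $\Lambda$ and $a$ has constant sign, which proves $(ii)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ladder}}]
Let $\bar\pi_t$ be the image of $\pi_t$ under the projection of $\mathbb R$ onto $[-1,1]$. Then
\begin{align}\label{proj}
\mathcal W_2(\pi_t,\bar\pi_t)^2\le\pi_t\big((z^2-1)^+\big).
\end{align}
The expression in Lemma \ref{first}$(ii)$ is unchanged when $\pi$ is replaced by $\bar\pi$.

Equip $\Omega\times[0,T]$ with the probability measure proportional to $\P\otimes|a_t|w_t^{-1}dt$. Then $\bar\pi$ is a random element of the compact space of probability measures on $[-1,1]$. Let $\Pi$ be a limit in law along a sequence $\eps\to0$. By Lemma \ref{first}, we have $\Pi(z)=0$ and $\Pi(z^2)=1/3$ a.s., and
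\begin{align}\label{quadratic}
\E\big[\Pi(f')\Pi(g)+\Pi(f)\Pi(g')\big]=0
\end{align}
for all $f,g$ as in that lemma.

Taking $g=1$ shows that the measure $\E\Pi$ has constant density on $(-1,1)$. If its mass there is $\alpha$, its second moment is $\alpha/3+1-\alpha$. Hence $\alpha=1$, and $\Pi(\{-1,1\})=0$ a.s. By cutting off near $\pm1$ and using bounded convergence, (\ref{quadratic}) extends to all polynomials with $f(-1)=f(1)$ and $g(-1)=g(1)$.

Define the rescaled Bernoulli polynomials by $b_1(z)=z$, $b_{i+1}'=b_i$ and $\lambda(b_{i+1})=0$. Since $\lambda(b_i)=0$, we have $b_{i+1}(-1)=b_{i+1}(1)$ for $i\ge1$. Taking $f=b_{i+2}$ and $g=b_{i+1}$ in (\ref{quadratic}) gives
\begin{align*}
\E\big[\Pi(b_{i+1})^2\big]=-\E\big[\Pi(b_{i+2})\Pi(b_i)\big],\qquad i\ge1.
\end{align*}
As $\Pi(b_1)=0$, induction shows that $\Pi(b_i)=0$ a.s.~for all $i$. So $\Pi$ has the same moments as $\lambda$, and $\Pi=\lambda$ a.s. The limit being unique, (\ref{proj}) and Lemma \ref{first}$(i)$ give $\int_0^T\mathcal W_2(\pi_t,\lambda)^2dt\to0$ in probability.

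To pass to $\hat\mu$, let $\hat z=(u-D)/(\eta w)$. By (A.1), $|\hat z-z|\le C\min\{|z|,\eta z^2\}$. Treating $|z|\le2$ and $|z|>2$ separately, we get
\begin{align*}
\mathcal W_2(\hat\mu_t,\pi_t)^2\le C\eta^2+C\pi_t\big((z^2-1)^+\big).
\end{align*}
This proves the first assertion.

For the second, fix $\theta>0$. Once $m$ is given, the proof of Proposition \ref{lower} uses $\gamma$ only as the weight of $y^2$ in $L$. Replacing this weight by $\theta\gamma$ multiplies $\Lambda$ by $\theta^{1/11}$, by (\ref{width}) and (\ref{Lambda}). With $I=\eta^{-10}\frac\gamma2\int_0^Ty^2dt$, we obtain
\begin{align*}
\eta^{-10}L+(\theta-1)I\ge\theta^{1/11}\Lambda+o(1)
\end{align*}
in probability. Since $\eta^{-10}L\to\Lambda$, letting $\theta$ tend to $1$ from either side shows that $I\to\Lambda/11$. Hence $\eta^{-10}K_T\to10\Lambda/11$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{and} D. Andersson, A mixed relaxed singular maximum principle for linear SDEs with random coefficients, arXiv:0812.0136.
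\bibitem{ad} D. Andersson and B. Djehiche, A maximum principle for relaxed stochastic control of linear SDEs with application to bond portfolio optimization, \emph{Math. Methods Oper. Res.} 72 (2010); arXiv:0712.0336.
\bibitem{blt} B. Bouchard, E. L\'epinette and E. Taflin, Robust no-free lunch with vanishing risk, a continuum of assets and proportional transaction costs, \emph{Stochastic Process. Appl.} 124 (2014); arXiv:1302.0361.
\bibitem{crt} J. Cai, M. Rosenbaum and P. Tankov, Asymptotic lower bounds for optimal tracking: a linear programming approach, \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{fv} H. G. Fong and O. A. Vasicek, A risk minimizing strategy for portfolio immunization, \emph{J. Finance} 39 (1984).
\bibitem{go} J. Goodman and D. N. Ostrov, An option to reduce transaction costs, \emph{SIAM J. Financial Math.} 2 (2011), 512--537.
\bibitem{js} K. Jane\v cek and S. E. Shreve, Asymptotic analysis for optimal investment and consumption with transaction costs, \emph{Finance Stoch.} 8 (2004).
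\bibitem{jks} K. L. Judd, F. Kubler and K. Schmedders, Bond ladders and optimal portfolios, \emph{Rev. Financ. Stud.} 24 (2011).
\bibitem{kk} R. Korn and H. Kraft, A stochastic control approach to portfolio problems with stochastic interest rates, \emph{SIAM J. Control Optim.} 40 (2002).
\bibitem{pst} D. Possama\"i, H. M. Soner and N. Touzi, Homogenization and asymptotics for small transaction costs: the multidimensional case, \emph{Comm. Partial Differential Equations} 40 (2015).
\bibitem{rij} B. Ramachandran, S. Iyer and S. Jain, Multiperiod bond portfolio optimization with transaction costs using a Markov decision process, arXiv:2609.38765.
\bibitem{rogers} L. C. G. Rogers, Why is the effect of proportional transaction costs $O(\delta^{2/3})$?, \emph{Contemp. Math.} 351 (2004).
\bibitem{ss} S. E. Shreve and H. M. Soner, Optimal investment and consumption with transaction costs, \emph{Ann. Appl. Probab.} 4 (1994), 609--692.
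\bibitem{ww} A. E. Whalley and P. Wilmott, An asymptotic analysis of an optimal hedging model for option pricing with transaction costs, \emph{Math. Finance} 7 (1997).
\end{thebibliography}

\end{document}
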